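# A Penalty Linearization Approach to Stability and Saddlepoint Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnanti showed that a nonlinear program with finitely many inequality constraints, which has an optimal solution $x^*$ and is $x^*$-regular, has a Lagrange multiplier exactly when it is stable. He also showed that this is equivalent to boundedness of suitably selected dual solutions of its linear approximations. We give a short, self-contained proof of these results, and of the stability theorem for convex programs that need not attain their value. Stability yields an exact penalty inequality, whose penalty terms are then replaced by linear terms one at a time. Each component of the multiplier is a supremum of ratios. The proof of the stability criterion uses no separation theorem, linear programming duality or compactness argument.

## Introduction

A program is stable if its value falls at most linearly when its constraints are relaxed. For convex programs, stability is equivalent to the existence of a Lagrange multiplier. Three established routes to this theorem obtain the multiplier from

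(1) a supporting hyperplane to the perturbation function, as in Gale [5], Rockafellar [11] and Geoffrion [6];

(2) a strengthened Hahn–Banach theorem, as in Simons [12]; and

(3) a convergent subsequence of linear programming dual solutions, as in Magnanti [9].

The third route requires an optimal solution, but it also covers certain nonconvex problems, called regular. The resulting theorem is the main result of the saddlepoint theory in [9].

Each route begins with a general existence theorem for linear functionals or dual solutions. This note constructs the multiplier directly. If $f$ is the objective, the $g_i$ are the constraints and $v$ is the optimal value, stability gives

$$f+Mg_1^++\dots+Mg_m^+\ \ge\ v$$

for some constant $M$, where $a^+=\max(a,0)$. Under convexity, a comparison of two points shows that any one term $Mg_i^+$ can be replaced by a term $\pi_i g_i$ with $\pi_i\ge0$. After $m$ replacements we have a multiplier. For regular problems, the same argument applies to finite mixtures of the approximating points.

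The equivalences proved here are known, and the two-point comparison is a classical device. What we offer is the resulting proof. Section III credits its ingredients and compares it with the routes above. The Fenchel and local theories of [9] are separate topics and are not treated.

## Summary of Results

Section I fixes notation, proves the easy implication, and proves the replacement lemma.

Section II.A treats convex programs, giving Theorem 3A of [9], which is quoted there without proof. Section II.B treats programs that have an optimal solution $x^*$ and are $x^*$-regular. It gives the stability criterion (Theorem 3 of [9]) and the boundedness criterion (Theorem 2 of [9]).

The boundedness criterion concerns linear programming duals and uses the fact that they have no duality gap. The Appendix derives this from the same lemma, so no outside duality result is needed anywhere.

## I. Preliminaries

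### A. Problem Statement and Notation

Let $C$ be a nonempty subset of $R^n$, and let $f,g_1,\dots,g_m$ be real-valued functions on $C$. Write $g$ for the column of the $g_i$, $e$ for a column of $m$ ones, and $\pi$ for a row vector. Vector inequalities are componentwise. The primal problem is

$$v=\inf\{f(x):x\in C,\ g(x)\le 0\},\tag{P}$$

and its perturbed value is

$$v(\theta)=\inf\{f(x):x\in C,\ g(x)\le\theta e\}.$$

An infimum over the empty set is $+\infty$.

### B. Multipliers and Stability

Put $D(\pi)=\inf_{x\in C}[f(x)+\pi g(x)]$. A *multiplier* is a vector $\pi\ge0$ with $D(\pi)=v$. Since $\pi g(x)\le0$ at feasible points, $D(\pi)\le v$ for every $\pi\ge0$. Thus $\pi\ge0$ is a multiplier exactly when

$$f(x)+\pi g(x)\ge v\qquad\text{for all }x\in C.\tag{1}$$

P is *stable* if there is a finite $M\ge0$ such that

$$v(\theta)\ge v-M\theta\qquad\text{for all }\theta\ge0.\tag{2}$$

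If $v=-\infty$, both (1) and (2) hold trivially. If $v=+\infty$, both fail, because $C$ is nonempty. We therefore assume from now on that $v$ is finite.

**Lemma 1:** If P has a multiplier $\pi$, then P is stable with $M=\pi e$.

**Proof:** If $x\in C$ and $g(x)\le\theta e$, then (1) gives $f(x)\ge v-\pi g(x)\ge v-\theta\pi e$. ///

### C. Replacing Penalties by Linear Terms

**Lemma 2:** Let $F,G_1,\dots,G_m$ be real-valued convex functions on a convex subset $W$ of a real vector space, and let $M\ge0$. If

$$F+M\sum_i G_i^+\ge0\quad\text{on }W,$$

then there are $\pi_1,\dots,\pi_m\in[0,M]$ with $F+\sum_i\pi_iG_i\ge0$ on $W$.

**Proof:** First let $m=1$, and write $G=G_1$. Define

$$p=\sup\Big(\{0\}\cup\{-F(x)/G(x):x\in W,\ G(x)>0\}\Big).$$

By hypothesis, $p\le M$, and $F\ge0$ wherever $G\le0$. Hence $F+pG\ge0$ wherever $G\ge0$.

Suppose that $G(y)<0$. Given any $x$ with $G(x)>0$, choose $t\in(0,1)$ with $tG(x)=-(1-t)G(y)$. The point $z=tx+(1-t)y$ has $G(z)\le0$, so

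$$0\le F(z)\le tF(x)+(1-t)F(y).$$

Dividing by the positive number $tG(x)=-(1-t)G(y)$ gives

$$-F(x)/G(x)\le -F(y)/G(y).$$

Also $0\le -F(y)/G(y)$. Therefore $p\le -F(y)/G(y)$, that is, $F(y)+pG(y)\ge0$. So $\pi_1=p$ works.

For general $m$, apply this case for $i=1,\dots,m$ in turn, with $G_i$ in place of $G$ and the convex function

$$F+\sum_{l<i}\pi_lG_l+M\sum_{l>i}G_l^+$$

in place of $F$. Step $i$ replaces $MG_i^+$ by $\pi_iG_i$ and preserves the inequality. ///

## II. Saddlepoint Theory

### A. Convex Problems

**Theorem 1:** Let $C$ be convex, and let $f$ and the $g_i$ be convex on $C$. Then P has a multiplier if and only if it is stable.

**Proof:** Necessity is Lemma 1. Assume (2). Given $x\in C$, put $\theta=\sum_i g_i(x)^+$. Then $g(x)\le\theta e$, so $f(x)\ge v(\theta)\ge v-M\theta$. Thus $f-v+M\sum_i g_i^+\ge0$ on $C$, and Lemma 2 gives (1). ///

### B. Regular Problems

We now drop convexity and recall the definitions of [9]. Fix a sequence $x^1,x^2,\dots$ in $C$. Let $W_k$ be the set of sequences $w\ge0$ with $\sum_jw_j=1$ and $w_j=0$ for $j>k$. The union $W=\bigcup_kW_k$ is convex, and the functions

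$$F(w)=\sum_jw_jf(x^j),\qquad G(w)=\sum_jw_jg(x^j)$$

are affine on it. The $k$th linear approximation to the perturbed problem is

$$P^k(\theta):\qquad v^k(\theta)=\inf\{F(w):w\in W_k,\ G(w)\le\theta e\}.$$

P is *$x^*$-regular* if the sequence can be chosen with $x^1=x^*$ and with the following two properties.

**(R1)** For each $k$ there is a $\bar\theta_k>0$ such that $v^k(\theta)\ge v(\theta)$ whenever $0\le\theta\le\bar\theta_k$.

**(R2)** For each $y\in C$ and $\pi\ge0$, some subsequence $x^{k_j}\to y$ satisfies

$$\liminf_j\,[f(x^{k_j})+\pi g(x^{k_j})]\le f(y)+\pi g(y).$$

Whenever regularity is assumed, the notation refers to such a sequence.

**Theorem 2:** Let $x^*$ be optimal for P, and let P be $x^*$-regular. Then P has a multiplier if and only if it is stable.

**Proof:** Necessity is Lemma 1. Assume (2). The point $u=(1,0,0,\dots)$ has $F(u)=v$ and $G(u)\le0$. Given $w\in W_k$, put $\theta=\sum_iG_i(w)^+$ and choose $t\in(0,1]$ with $t\theta\le\bar\theta_k$. Then $(1-t)u+tw$ is feasible for $P^k(t\theta)$, so (R1) and (2) give

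$$(1-t)v+tF(w)\ \ge\ v^k(t\theta)\ \ge\ v(t\theta)\ \ge\ v-Mt\theta.$$

Subtract $v$ and divide by $t$. Since $k$ and $w$ were arbitrary,

$$F-v+M\sum_iG_i^+\ge0\quad\text{on }W.\tag{3}$$

Lemma 2 gives $\pi\ge0$ with $F+\pi G\ge v$ on $W$. At the unit vectors of $W$, this reads $f(x^j)+\pi g(x^j)\ge v$ for every $j$. By (R2), inequality (1) follows. ///

We turn to the boundedness criterion, under the same hypotheses. The linear programming dual of $P^k(0)$ is to maximize

$$D^k(\pi)=\min_{j\le k}\,[f(x^j)+\pi g(x^j)]$$

over $\pi\ge0$. Since $x^1=x^*$, we have $D^k(\pi)\le v$ and, using (R1), $v^k(0)=v$. There is no duality gap (see the Appendix), so $\pi^k\ge0$ is dual optimal exactly when $D^k(\pi^k)=v$.

Among the optimal vectors, Magnanti's proof selects one that gives the initial slope of $v^k$ (Remark 1 of [9]):

$$v^k(\theta)=v^k(0)-\theta\pi^ke\qquad\text{for all sufficiently small }\theta\ge0.\tag{4}$$

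Some selection is necessary. If $m=1$ and $f=g=0$, then $\pi^k=k$ is an unbounded sequence of optimal dual vectors, although a multiplier exists.

**Theorem 3:** Let $x^*$ be optimal for P, and let P be $x^*$-regular.

(a) If some sequence of optimal dual vectors $\pi^k$ for the problems $P^k(0)$ is bounded, then P has a multiplier.

(b) If $\pi$ is a multiplier, then $\pi$ is dual optimal for every $P^k(0)$. Moreover, every optimal dual vector $\pi^k$ satisfying (4) has $\pi^ke\le\pi e$.

In particular, a sequence of optimal dual vectors satisfying (4) is bounded if and only if P has a multiplier.

**Proof:** (a) Let $M$ bound all components of all the $\pi^k$. For $w\in W_k$,

$$F(w)+M\sum_iG_i(w)^+\ \ge\ F(w)+\pi^kG(w)\ \ge\ D^k(\pi^k)=v.$$

This is (3), which yields a multiplier as in Theorem 2.

(b) By (1), $D^k(\pi)\ge v$, so $\pi$ is dual optimal. Averaging (1) gives $F+\pi G\ge v$ on $W_k$, and hence $v^k(\theta)\ge v-\theta\pi e$. Comparison with (4) at a small $\theta>0$ gives $\pi^ke\le\pi e$. Since $\pi^k\ge0$, this bounds the sequence. ///

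**Remark 1:** Lemma 2 also recovers the sharp constant. Under the hypotheses of Theorem 1 or 2, if (2) holds with constant $M$, then some multiplier has $\pi e\le M$.

Indeed, the computations in both proofs give $F(w)+M\theta\ge v$ for any $\theta\ge0$ with $G(w)\le\theta e$. (For Theorem 1, read $C,f,g$ for $W,F,G$.) For $s\ge0$, take $\theta=s+\sum_i(G_i(w)-s)^+$. Lemma 2 then applies on $W\times[0,\infty)$ to the functions $F+Ms-v$ and $G_i-s$, and gives $\pi\ge0$ with

$$F(w)+\pi G(w)+(M-\pi e)s\ge v.$$

Setting $s=0$ shows, as before, that $\pi$ is a multiplier. Letting $s\to\infty$ shows that $\pi e\le M$. By Lemma 1, the least stability constant is therefore the least value of $\pi e$ over all multipliers.

## III. Concluding Remarks

**Sources of the ideas.** The passage from stability to a penalty inequality is the standard link between calmness and exact penalization; see Burke [4], and Bertsekas [2] for exact penalties in convex programming. The comparison of ratios in Lemma 2 is the device of the one-dimensional Hahn–Banach extension step, which goes back to Helly [7], and of Fourier–Motzkin elimination. Basu, Martin and Ryan [1] approach convex duality by extending that elimination procedure to semi-infinite systems. Settling a two-function case and then using induction is the pattern of Kneser's proof of the minimax theorem [8]. The mixtures in Section II.B are those of [9], and their general relation to the dual problem is developed by Magnanti, Shapiro and Wagner [10].

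The closest earlier result is Simons's Hahn–Banach–Lagrange theorem [12]. It contains the statement of Lemma 2: take the sublinear functional $S(y)=M\sum_iy_i^+$ in [13, Corollary 5.3]. The simplification here comes from the fact that this functional is a sum of one-variable terms. While one term is being replaced, the others can be absorbed into the convex objective.

**Comparison with earlier proofs.** The shortest earlier proofs of the convex theorem known to us follow routes (1) and (2) of the Introduction. The first needs a separation theorem in $R^{m+1}$, followed by arguments that the hyperplane can be taken nonvertical and that its coefficients have the right signs. The second needs the Hahn–Banach theorem and the construction of an auxiliary sublinear functional. Here the whole existence argument is Lemma 2, which is about as long as the single extension step inside the proof of Hahn–Banach. The multiplier is nonnegative and correctly normalized by construction. Unlike methods based on quadratic penalties or regularization, such as [3], the argument needs no sequence of auxiliary problems.

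For regular problems, the proof in [9] solves the dual of every approximation, invokes parametric linear programming to select and bound those solutions, and extracts a convergent subsequence. The proof of Theorem 2 dispenses with all three steps by treating the approximations together on $W$.

**Extensions.** Theorem 1 holds, with the same proof, in any real vector space. In Theorems 2 and 3, condition (R2) serves only to carry inequality (1) from the points $x^j$ to all of $C$, and any hypothesis that does this can replace it. An equation $h(x)=0$ may be written as two inequalities. When the rewritten problem meets the hypotheses of Theorem 1 or 2 and is stable, the difference of their two multipliers is a multiplier for $h$, unrestricted in sign.

## Appendix

The following case of linear programming duality was used only for Theorem 3(a).

**Lemma:** In the setting of Theorem 3, $\sup_{\pi\ge0}D^k(\pi)=v^k(0)$.

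**Proof:** We have already seen that $D^k(\pi)\le v=v^k(0)$. Let $c<v^k(0)$, and put

$$U_N=\Big\{w\in W_k:F(w)+N\sum_iG_i(w)^+>c\Big\},\qquad N=0,1,2,\dots$$

These sets are increasing and relatively open in the compact simplex $W_k$. They cover it, since a point feasible for $P^k(0)$ lies in $U_0$ and any other point lies in $U_N$ for large $N$. Hence $U_N=W_k$ for some $N$. Lemma 2, applied to $F-c$ on $W_k$, gives $\pi\ge0$ with $D^k(\pi)\ge c$. Let $c$ increase to $v^k(0)$. ///
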